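# A Direct Proof of the Suboptimality Bound for Feature Selection by Heuristic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ columns that best reconstruct a data matrix can be posed as a search in a graph of column subsets. Arai, Maung, Xu, and Schweitzer showed that adding a nonnegative term $\epsilon v$ to the priority of this search raises the final error by at most $\epsilon v_{\max}$. We prove their theorem in full generality from one observation: a maximal generated subset of an optimal solution is never expanded. This single node shows both that a solution is returned and that its error obeys the bound. The proof needs no auxiliary lemma, no path to the optimum, and no induction over the iterations. The same node also gives a sharper form of their multiplicative bound.

## 1 Introduction

Unsupervised feature selection asks for a few features from which the rest can be recovered approximately. Let $X$ be a real $m\times n$ matrix whose columns are the features, and let $1\le k\le n$. For a matrix $W$ with $m$ rows put

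$$\mathrm{Err}(W)=\min_A\|X-WA\|_F^2. \tag{1}$$

For $S\subseteq\{1,\dots,n\}$, let $X_S$ consist of the columns indexed by $S$. The *Column Subset Selection Problem* (CSSP) is to minimize $\mathrm{Err}(X_S)$ subject to $|S|=k$.

An exact A\* algorithm for the CSSP appears in (Arai, Maung, and Schweitzer 2015). Faster weighted variants were introduced in (Arai et al. 2016), whose main result, Theorem 1, bounds their loss of accuracy. Our purpose is to simplify its proof.

The argument has two parts: finding a good node in the fringe, and comparing it with the returned node. The comparison takes one line and goes back to (Hart, Nilsson, and Raphael 1968). The simplification is in the first part.

Section 2 recalls the algorithm and the earlier arguments. Section 3 gives the proof, draws two consequences, and compares the proofs.

## 2 The current state-of-the-art

### 2.1 Heuristic search on the subsets graph

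The nodes of the graph are the subsets of $\{1,\dots,n\}$ of size at most $k$. The root is $\emptyset$. The children of a node of size less than $k$ are obtained by adding one index. Figure 1 restates the algorithm of (Arai et al. 2016).

> Start with the fringe $F=\{\emptyset\}$ and an empty closed list $C$. While $F$ is nonempty:
>
> 1. Remove from $F$ a node $S$ of least priority $f'(S)$.
> 2. If $|S|=k$, return $S$ and stop.
> 3. Otherwise *expand* $S$: put $S$ in $C$, and put in $F$ each child of $S$ that is not in $F\cup C$.

*Figure 1: The search algorithm. Ties may be broken arbitrarily.*

Call a node *generated* if it belongs to $F$ at some time during the run. Thus the root is generated, and so is every child of an expanded node.

### 2.2 The original proof

Arai et al. (2016) suppose that the returned node violates the bound. Their Lemma 1 deduces that every node on a path to the optimum has a smaller priority than the returned node. They then argue inductively that the fringe always holds such a node, because a selected one is succeeded by a child. Finally they conclude that the optimum would eventually be selected first.

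The inductive step needs an extra case, since the child may already be closed. For example, let $n=k=3$ and $\epsilon>0$. A suitable weight $v$ makes the algorithm expand $\emptyset,\{1\},\{1,2\},\{3\},\{2,3\},\{2\}$ in that order. When $\{2\}$ is expanded, both its children are closed, so the required fringe node must be found elsewhere.

Guarantees of the same kind were later obtained for combined feature selection and extraction (He et al. 2019), and for approximating one matrix by columns of another (Wan and Schweitzer 2021).

### 2.3 Arguments from the theory of A\*

The classical analysis of A\* rests on a lemma saying that, at each moment before termination, an optimal path meets the fringe (Hart, Nilsson, and Raphael 1968; Pearl 1984). In the present setting one fixes a path and a moment. If the root is still in the fringe, it serves. Otherwise one takes the last closed node of the path, checks that it is not the goal, and passes to its successor.

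Additive suboptimality bounds in the classical setting go back to (Harris 1974). A general framework for them is given in (Valenzano et al. 2013).

## 3 A direct proof for the CSSP

For a node $S$, the functions of (Arai et al. 2016) are

$$g(S)=\mathrm{Err}(X_S),\qquad f(S)=\inf_{V\in\mathbb R^{m\times(k-|S|)}}\mathrm{Err}([X_S\ \ V]),\qquad h(S)=g(S)-f(S).$$

So $f(S)$ is the best error when $S$ is completed by $k-|S|$ arbitrary vectors. In particular, $f(S)=g(S)$ when $|S|=k$.

**Theorem 1** (Arai et al. 2016)**:** Let $S_*$ be an optimal solution of the CSSP. Let $\epsilon\ge0$, let $v$ be any nonnegative function on the nodes, and set

$$f'=g-h+\epsilon v=f+\epsilon v.$$

Then the algorithm in Figure 1 terminates and returns a set $S_{**}$ of size $k$ with

$$g(S_{**})\le g(S_*)+\epsilon v_{\max},\qquad v_{\max}=\max_S v(S).$$

**Proof:** The run is finite, since the graph is finite and no node enters $F$ twice. Among the generated subsets of $S_*$, which include $\emptyset$, let $Z$ be maximal under inclusion.

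The node $Z$ is never expanded: otherwise $|Z|<k$, and one of its children would be a larger generated subset of $S_*$. So once $Z$ enters $F$, it stays there until a solution is returned. Hence the run ends by returning some $S_{**}$, chosen from a fringe that contains $Z$. Therefore

$$g(S_{**})\;\le\; f'(S_{**})\;\le\; f'(Z)\;\le\; g(S_*)+\epsilon v(Z). \tag{2}$$

The first inequality holds because $f(S_{**})=g(S_{**})$ and $\epsilon v\ge0$. The second is the selection rule. The third follows by taking $V=X_{S_*\setminus Z}$ in the definition of $f(Z)$. Finally, $v(Z)\le v_{\max}$. ■

This completes the proof of the theorem. The two corollaries below use the extra information in (2) that $v$ is evaluated only at $Z$. The first is Corollary 1 of (Arai et al. 2016), with its path understood to lead to an optimal solution.

**Corollary 1:** Suppose $v$ is non-increasing along edges, and let $R$ be a generated subset of $S_*$. Then $g(S_{**})\le g(S_*)+\epsilon v(R)$.

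**Proof:** Choose the maximal set $Z$ so that it contains $R$. Then $v(Z)\le v(R)$ in (2). ■

### 3.1 The heuristics in terms of eigenvalues

Let $|S|=j$, and let $P$ be the orthogonal projector onto the orthogonal complement of the column space of $X_S$. Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $(PX)(PX)^T$. Minimizing first over the coefficients of $X_S$ gives

$$f(S)=\inf_{V,A}\|PX-PVA\|_F^2.$$

Here $PVA$ ranges over all $m\times n$ matrices of rank at most $k-j$ with columns in the range of $P$. These include the SVD of $PX$ truncated to $k-j$ terms.

The Eckart–Young theorem states that truncating the SVD to $r$ terms gives a best Frobenius approximation of rank at most $r$. Its squared error is the sum of the omitted squared singular values (Eckart and Young 1936). Hence

$$f(S)=\sum_{t>k-j}\lambda_t. \tag{3}$$

### 3.2 A sharper multiplicative bound

The algorithm CSSP-WA\*-b of (Arai et al. 2016) takes $v=b$, where, after a change of index,

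$$b(S)=\min_{0\le r\le k-|S|}\ (r+1)\sum_{t>r}\lambda_t.$$

The approximation factor stated there is $1+\epsilon(k+1)$. The node $Z$ gives a smaller one.

**Corollary 2:** If $v=b$, then

$$g(S_{**})\le\frac{1+\epsilon k}{1+\epsilon}\,g(S_*).$$

In particular, $g(S_{**})\le k\,g(S_*)$ for every $\epsilon\ge0$.

**Proof:** By (3), $b(S)\le(k-|S|+1)f(S)$, with equality when $|S|=k$. The root is expanded and $Z$ is not, so $|Z|\ge1$ and $b(Z)\le kf(Z)$. Thus

$$(1+\epsilon)g(S_{**})=f'(S_{**})\le f'(Z)\le(1+\epsilon k)f(Z)\le(1+\epsilon k)g(S_*).\qquad ■$$

### 3.3 The relationship between the three proofs

| Ingredient | Original (Section 2.2) | Classical (Section 2.3) | Present |
|---|---|---|---|
| Lemma that assumes the bound fails | yes | no | no |
| Argument about later selections | yes | no | no |
| Path from the root to the optimum | yes | yes | no |
| Separate treatment of the initial fringe | yes | yes | no |
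| Fringe node used | varies with time | varies with time | one for the whole run |

The earlier arguments describe a node through the current contents of $F$ or $C$, which change at every iteration. Being generated is a property of the whole run, so $Z$ is chosen once. It is also irrelevant whether a child is new, in the fringe, or closed, since it is generated in each case. The extra case of Section 2.2 therefore does not arise.

The choice of $Z$ is a close relative of the extremal choice made by Hart, Nilsson, and Raphael. The saving over their argument is accordingly smaller than the saving over the original proof. It consists of replacing the lemma about paths and the fringe with the one sentence showing that $Z$ is never expanded.

## 4 Concluding remarks

The proof of Theorem 1 uses two properties of $f$: it equals $g$ on sets of size $k$, and it is at most $g(S_*)$ on subsets of $S_*$. Both are immediate from the definition, so the proof applies unchanged with any matrix norm in (1). Eigenvalues are needed only to compute the heuristics and to treat the weight $b$. Like the original theorem, the argument concerns accuracy and does not explain the speedups observed in experiments.
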